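\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\frob}[1]{\lVert #1\rVert_F}
\newcommand{\HT}{\mathcal{HT}}
\newcommand{\SVD}{\mathcal{SVD}}
\newcommand{\Uh}{\widehat U}
\newcommand{\Ph}{(I-\Uh\Uh^\top)}

\title{A Short Analysis of Thresholding based Outlier Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outlier robust PCA asks for the column space of a rank-$r$, $\mu$-incoherent matrix from a noisy copy in which some columns have been overwritten. Cherapanamjeri, Jain and Netrapalli proved that alternating SVD with hard thresholding tolerates a $1/(128\mu^2r)$ fraction of such columns, at nearly the cost of ordinary PCA.

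We reprove their noiseless and arbitrary noise theorems in about a page, for the same algorithms and parameters and with smaller constants. The proof uses one elementary lemma, which holds for every linear image of the data, and the optimality of the truncated SVD. The lemma also gives their error bound for Gaussian noise. Finally, it shows that a variant with a single threshold removes a factor $\sqrt r$ from the error under arbitrary noise.
\end{abstract}

\section{Introduction}
One corrupted data point is enough to ruin the output of PCA. A natural remedy is to compute the SVD, set aside the points that look suspicious, and repeat. Cherapanamjeri, Jain and Netrapalli \cite{CJN} showed that this works when a point is considered suspicious for either of two reasons: a large residual, or a large leverage on the current subspace.

Formally, we observe $M=L+N+C\in\R^{d\times n}$, where $L$ is incoherent of rank $r$, $N$ is noise, and $C$ has few non-zero columns. The main result of \cite{CJN} is that thresholding recovers the column space of $L$ in close to the time of PCA. This is their Theorem 1 when $N=0$, and their Theorem 2 for arbitrary $N$. Our purpose is to give it a simpler proof.

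\medskip\noindent\emph{Technical Challenges}: Two issues account for most of the length of the original argument.
\begin{itemize}
\item \emph{Deleting columns changes the SVD of $L$.} The original proof constructs the change of basis between the two SVDs, bounds the new singular values and incoherence, and then treats residuals, leverages and the final error separately. We never form the SVD of a submatrix of $L$. We compare $\norm{AL}$ directly with the retained data, for an arbitrary matrix $A$. The three estimates then correspond to choices of $A$.
\item \emph{With noise, the algorithm can stop at a rank $k<r$.} The original proof uses singular value perturbation to predict how far the algorithm gets, and measures progress against the top singular vectors of $L$. We show that the output competes with \emph{every} $k$-dimensional subspace, and that the round which triggers the stop itself supplies a good one. The spectrum of $L$ is not needed.
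\end{itemize}

\noindent\emph{Contributions}: All of the following are derived from Lemma~\ref{lem}.
\begin{enumerate}
\item \emph{Noiseless setting}: Theorem 1 of \cite{CJN}, in full.
\item \emph{Arbitrary noise}: Theorem 2 of \cite{CJN} and its refinement, their Theorem 4, in full and with smaller constants.
\item \emph{Further consequences}: the error bound of their Theorem 3 for Gaussian noise, and a simpler algorithm for arbitrary noise with error $14\frob N+\epsilon$. These are proved in the appendices and are not used for the main result.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
& Supporting results & Error with arbitrary noise\\\hline
TORP-N, proof in \cite{CJN} & Lemmas 3, 5, 6, 10, 11; Weyl's inequality & $60\sqrt r\frob N+\epsilon$\\\hline
TORP-N, Section~\ref{sec:proofs} & Lemma~\ref{lem} below & $27\sqrt r\frob N+\epsilon$\\\hline
TORP-R, Appendix~\ref{app:ridge} & Lemma~\ref{lem} below & $14\frob N+\epsilon$\\\hline
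\end{tabular}
\caption{All three proofs also use the optimality of the truncated SVD. In the noiseless setting, our lemma replaces Lemmas 1, 2 and 6 of \cite{CJN}.}
\end{table}

\noindent\textbf{Paper Outline}: Sections~\ref{sec:form} and~\ref{sec:results} state the problem and the theorems. Sections~\ref{sec:alg1}--\ref{sec:alg3} recall the algorithms. Section~\ref{sec:proofs} contains the complete proof of the main result, and Section~\ref{sec:conc} concludes.

\subsection{Related Works}
The relevant literature is of two kinds.

a) \emph{Thresholding.} The closest work is \cite{CJN}, which contains the only earlier proof of these theorems that we know. We keep several of its ideas. Progress is measured by the distance of the retained data from a fixed subspace. A column is split into a leverage part and a residual part. Surviving outliers are matched with discarded inliers, and inliers of high leverage are charged to the noise. The count of discarded inliers in Appendix~\ref{app:gauss} is also theirs. Similar matching arguments appear in the analysis of robust regression by Bhatia, Jain and Kar \cite{BJK}, and Lemma~\ref{lem}(b) is analogous to their subset strong convexity condition. The variant in Appendix~\ref{app:ridge} thresholds a form of ridge leverage score \cite{AM,CMM}. Its iteration resembles the concentration step for the minimum covariance determinant \cite{RV} and its regularized version \cite{BRVV}.

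b) \emph{Other estimators.} The model is that of Xu, Caramanis and Sanghavi \cite{XCS}, who solve a convex program; see \cite{LM} for a survey. Maunu and Lerman \cite{ML} analyze RANSAC and a gradient method, and Lerman and Zhang \cite{LZ} analyze Tyler's estimator, under other conditions on the data. Bhaskara and Kumar \cite{BK} need no incoherence, but return a subspace of dimension larger than $r$. These results do not imply the theorems below.

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean and operator norms, $\frob\cdot$ for the Frobenius norm, and $\log$ for the natural logarithm. For a matrix $Y$, $Y_i$ is its $i$th column, $Y_Z$ is $Y$ with the columns outside $Z$ set to zero, and $Y_{\setminus Z}=Y-Y_Z$. The set $\HT_\rho(Y)$ indexes the $\lfloor\rho n\rfloor$ longest columns of $Y$, with ties broken arbitrarily.

By $[U,\Sigma,V]=\SVD_k(X)$ we mean the rank-$k$ truncated SVD, computed exactly as in \cite{CJN}. Zero singular values are omitted, so that $\Sigma$ is invertible. Let $\mathcal Q_k$ be the set of orthogonal projectors on $\R^d$ whose kernel has dimension at most $k$. By the Eckart--Young--Mirsky theorem, $P=I-UU^\top$ satisfies
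\begin{equation}\label{eq:ey}
\sigma_{k+1}(X)=\norm{PX}\le\norm{QX}\quad\text{and}\quad\frob{PX}\le\frob{QX}\qquad\text{for all }Q\in\mathcal Q_k .
\end{equation}

\section{Problem Formulation}\label{sec:form}
The input is $M=L+N+C\in\R^{d\times n}$. Let $B$ index the non-zero columns of $C$, with $|B|\le\alpha n$. Indices in $B$ are \emph{outliers} and the others are \emph{inliers}. We seek $\Uh$ with at most $r$ orthonormal columns for which $\Ph L$ is small. The following is assumed throughout.
\begin{assumption}\label{as}
The matrix $L$ has rank $r$, and its SVD $L=U^*\Sigma^*(V^*)^\top$ satisfies $\norm{(V^*)^\top e_i}\le\mu\sqrt{r/n}$ for all $i$.
\end{assumption}
Summing squares over $i$ shows that $\mu\ge1$. We fix
\[
\beta=\mu\sqrt{r/n},\qquad \rho=\frac1{128\mu^2r},\qquad\nu=\frob N,\qquad\text{so that}\quad\beta^2\rho n=\frac1{128}.
\]

\section{Our Results}\label{sec:results}
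Theorems~\ref{thm1}--\ref{thm3} carry the same numbers as their counterparts in \cite{CJN}.

\subsection{OR-PCA -- Noiseless Setting}
\begin{theorem}\label{thm1}
Let $N=0$, $\alpha\le\rho$ and $\epsilon>0$. With $T=\log\frac{10n\norm M}{\epsilon}$, the output of Algorithm~\ref{alg1} satisfies
\[\frob{\Ph L}\le\epsilon .\]
\end{theorem}
\noindent\textbf{Remark}: The proof bounds the error after $K\ge1$ rounds by $1.02\cdot5^{-K}\norm M$, so the factor $n$ in $T$ is unnecessary.

\subsection{OR-PCAN -- Arbitrary Noise}
\begin{theorem}\label{thm2}
Let $N$ be arbitrary, $\alpha\le\rho$ and $\epsilon>0$. With $\eta=2\beta$ and $T=\log\frac{20n\norm M}{\epsilon}$, the output of Algorithm~\ref{alg2} satisfies
\[\frob{\Ph L}\le27\sqrt r\,\frob N+\epsilon .\]
\end{theorem}
\noindent\textbf{Remarks}:
\begin{itemize}
\item The constant in \cite{CJN} is $60$. We do not use their hypothesis that $L$ is the best rank-$r$ approximation of $L+N$.
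\item In both theorems the error covers all columns of $L$, including the overwritten ones. The algorithms are unchanged, and so are their running times.
\end{itemize}

\subsection{OR-PCAG -- Gaussian Noise}
Put $q=n/(1024\mu^2rd)$, and let $c_1=1/12288$ and $c_2=1/1536$ be the constants chosen in \cite{CJN}.
\begin{theorem}\label{thm3}
Let $N$ have independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. Suppose that $r<d$, $\alpha\le\frac1{1024\mu^2r}$, $0<\delta<1$ and $n\ge\frac{16\mu^2r^2d}{c_1}\big[\log\frac1{3\delta}+d\log(80d)\big]$. With probability at least $1-\delta$, Algorithm~\ref{alg3} ends within $\alpha n+q+1$ rounds and
\[\norm{\Ph L}\le4\sqrt{\log d}\,\norm N .\]
\end{theorem}
\noindent\textbf{Remark}: The error bound and sample size are those of \cite{CJN}. The number of rounds is stated there as $\alpha n$. That count is not proved there and cannot hold verbatim (take $\alpha=0$), and we claim only the count above.

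\section{Outlier Robust PCA: Noiseless Setting}\label{sec:alg1}
We describe the algorithms of \cite{CJN} through the set $S$ of discarded columns; their estimate of $C$ is $M_S$. A \emph{round at rank $k$} starts from $S$ and computes
\begin{equation}\label{eq:round}
\begin{gathered}
X=M_{\setminus S},\qquad[U,\Sigma,V]=\SVD_k(X),\qquad P=I-UU^\top,\qquad W=\Sigma^{-1}U^\top,\\
R=PM\quad\text{(residuals)},\qquad E=WM\quad\text{(leverages)}.
\end{gathered}
\end{equation}
Since $WX=V^\top$ and $XV=U\Sigma$, we have
\begin{equation}\label{eq:id}
\norm{WX}\le1\qquad\text{and}\qquad M=XVE+R .
\end{equation}

\begin{algorithm}[H]
\caption{TORP \cite{CJN}}\label{alg1}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\FOR{$t=0$ to $T$}
\STATE Compute \eqref{eq:round} at rank $r$, and set $S\leftarrow\HT_\rho(E)\cup\HT_\rho(R)$
\ENDFOR
\STATE Return the left factor $\Uh$ of $\SVD_r(M_{\setminus S})$
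\end{algorithmic}
\end{algorithm}

\section{Outlier Robust PCA: General Noise}\label{sec:alg2}
Noise can give inliers a large leverage. The second algorithm therefore raises the rank in stages, and stops when too many leverages are large. (In \cite{CJN} the inner loop is finished before stopping, which does not affect the output.)

\begin{algorithm}[H]
\caption{TORP-N \cite{CJN}}\label{alg2}
\begin{algorithmic}[1]
\STATE $\Uh\leftarrow$ the empty basis
\FOR{$k=1$ to $r$}
\STATE $S\leftarrow\emptyset$
\FOR{$t=0$ to $T$}
\STATE Compute \eqref{eq:round} at rank $k$
\STATE If $|\{i:\norm{E_i}\ge\eta\}|\ge2\rho n$, stop and return $\Uh$
\STATE $S\leftarrow\HT_{2\rho}(E)\cup\HT_\rho(R)$
\ENDFOR
\STATE $\Uh\leftarrow$ the left factor of $\SVD_k(M_{\setminus S})$
\ENDFOR
\STATE Return $\Uh$
\end{algorithmic}
\end{algorithm}

\section{Outlier Robust PCA: Gaussian Noise}\label{sec:alg3}
The third algorithm discards columns permanently. With $\ell_1=\log(\mu^2r/c_2)$ and $\ell_2=\log(\mu^2r^2d/c_1)$, its thresholds are
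\[
\zeta_1=\sigma\Big(\tfrac54\mu\sqrt r+\sqrt d+2d^{1/4}\sqrt{\ell_1}\Big),\qquad
\zeta_2=\sigma\sqrt{2r}\Big(\tfrac54\mu+2\sqrt{\ell_2}\Big).
\]

\begin{algorithm}[H]
\caption{TORP-G \cite{CJN}}\label{alg3}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\REPEAT
\STATE $X\leftarrow M_{\setminus S}$, $[U,\Sigma,V]\leftarrow\SVD_{r+1}(X)$
\STATE $s_i\leftarrow$ the distance from $UU^\top X_i$ to $\mathcal E=\{U\Sigma y:\norm y\le2\beta\}$, for each $i$
\STATE Add $\{i:s_i\ge\zeta_1\}$ to $S$ \hfill\emph{(first rule)}
\STATE If $|\{i:s_i>\zeta_2\}|\ge2q$, add $\{i:s_i\ge\zeta_2\}$ to $S$ \hfill\emph{(second rule)}
\UNTIL{$S$ is unchanged}
\STATE Return the left factor $\Uh$ of $\SVD_r(X)$
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{sec:proofs}
The lemma below says that, under any linear map, the retained data control both the whole of $L$ and the outliers that survive thresholding.

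\begin{lemma}\label{lem}
Let $\alpha\le\rho$, $|S|\le3\rho n$ and $X=M_{\setminus S}$. For every matrix $A$ with $d$ columns:
\begin{enumerate}
\item[(a)] $\frob{AL_Z}\le\beta\sqrt{|Z|}\,\norm{AL}$ for every set of indices $Z$.
\item[(b)] $\norm{AL}\le1.02\,(\norm{AX}+\norm{AN})$, and likewise in the Frobenius norm.
\item[(c)] $\frob{AM_O}\le0.1\norm{AX}+1.1\frob{AN}$ for every $O\subseteq B\setminus\HT_\rho(AM)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each column $AL_i=ALV^*(V^*)^\top e_i$ has length at most $\beta\norm{AL}$.

(b) Let $Z=S\cup B$, so that $\beta^2|Z|\le1/32$. In either norm, (a) gives
\[
\norm{AL}^2\le\norm{AL_{\setminus Z}}^2+\norm{AL_Z}^2\le\norm{AL_{\setminus Z}}^2+\tfrac1{32}\norm{AL}^2 .
\]
Rearrange, and use $L_{\setminus Z}=(X-N)_{\setminus Z}$ and $\sqrt{32/31}<1.02$.

(c) Let $H=\HT_\rho(AM)$ and $Z=H\setminus B$. Since $|H|\ge|B|$, we have $|Z|\ge|B\setminus H|\ge|O|$. Every column of $AM$ indexed by $Z$ is at least as long as every column indexed by $O$. As $Z$ consists of at most $\rho n$ inliers, (a) gives
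\[
\frob{AM_O}\le\frob{A(L+N)_Z}\le\norm{AL}/\sqrt{128}+\frob{AN}.
\]
Now apply (b).
\end{proof}

In both proofs we may assume $T\ge0$. Otherwise $\epsilon>10\frob M$, and (b) with $A=I$ and $S=\emptyset$ shows that any output will do. Thus each loop over $t$ has $K=\lfloor T\rfloor+1\ge1$ rounds. For a given round, write $S^+$ for the updated set, $X^+=M_{\setminus S^+}$, and $O=B\setminus S^+$ for the surviving outliers. Both algorithms keep $|S|\le3\rho n$, so the lemma always applies.

\subsection{Noiseless Setting---Theorem~\ref{thm1}}
\begin{proof}
Let $Q=I-U^*(U^*)^\top\in\mathcal Q_r$, which annihilates the inliers. Lemma~\ref{lem}(c) with $A=W$ gives $\frob{E_O}\le0.1$, and with $A=P$ it gives $\frob{R_O}\le0.1\norm{PX}$. By \eqref{eq:id} and \eqref{eq:ey},
\[
\frob{QX^+}=\frob{QM_O}\le\norm{QX}\frob{E_O}+\frob{R_O}\le0.2\norm{QX}.
\]
Initially $X=M$, so the final $X$ has $\frob{QX}\le5^{-K}\norm M$. By Lemma~\ref{lem}(b) and \eqref{eq:ey},
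\[
\frob{\Ph L}\le1.02\frob{\Ph X}\le1.02\cdot5^{-K}\norm M\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Arbitrary Noise---Theorem~\ref{thm2}}
\begin{proof}
Let $k\in\{0,\dots,r\}$ be the number of completed stages.

\medskip\noindent\textbf{Step 1: the output competes with every $Q\in\mathcal Q_k$.} We claim that
\begin{equation}\label{eq:compete}
\frob{\Ph L}\le1.5\frob{QL}+4.1\nu+\frac{\epsilon}{10n}.
\end{equation}
For $k=0$ this is trivial, since $Q=I$. Otherwise consider a round of stage $k$. The algorithm did not stop, so all columns with $\norm{E_i}\ge2\beta$ were discarded. Hence $\frob{E_O}\le2\beta\sqrt{\rho n}\le0.2$. Lemma~\ref{lem}(c) with $A=P$, together with \eqref{eq:ey}, gives $\frob{R_O}\le0.1\norm{QX}+1.1\nu$. Splitting $X^+$ into inliers and outliers and using \eqref{eq:id},
\[
\frob{QX^+}\le\frob{QL}+\nu+\norm{QX}\frob{E_O}+\frob{R_O}\le0.3\norm{QX}+\frob{QL}+2.1\nu .
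\]
So the final $X$ of this stage has $\frob{QX}\le0.3^K\norm M+\frac{10}7\frob{QL}+3\nu$, where $0.3^K\norm M\le e^{-T}\norm M=\frac\epsilon{20n}$. By Lemma~\ref{lem}(b) and \eqref{eq:ey}, $\frob{\Ph L}\le1.02(\frob{QX}+\nu)$, which gives \eqref{eq:compete}.

\medskip\noindent\textbf{Step 2: some $Q\in\mathcal Q_k$ has $\norm{QL}\le15\nu$.} If $k=r$, take $Q=I-U^*(U^*)^\top$. Otherwise consider the round, at rank $k+1$, in which the algorithm stopped. The set $Z$ of inliers with $\norm{E_i}\ge2\beta$ has $|Z|\ge\rho n$. Put $a=\frob{WN}$. Lemma~\ref{lem}(a) and (b) with $A=W$ give
\[
2\le\frac{\frob{W(L+N)_Z}}{\beta\sqrt{|Z|}}\le1.02(1+a)+\sqrt{128}\,a ,
\]
so $a\ge1/13$. Since $a\le\norm W\nu$ and $\norm W\sigma_{k+1}(X)\le1$, it follows that $\sigma_{k+1}(X)\le13\nu$. Let $Q$ project away from the top $k$ left singular vectors of this $X$. Then Lemma~\ref{lem}(b) gives $\norm{QL}\le1.02(13\nu+\nu)\le15\nu$.

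\medskip
As $QL$ has rank at most $r$, we get $\frob{QL}\le15\sqrt r\,\nu$. Substituting this in \eqref{eq:compete} proves the theorem.
\end{proof}

\noindent\textbf{Remark}: The refinement \cite[Theorem 4]{CJN} assumes that $\nu\le\sigma_j(L)/16$ for some $j\le r$. Step 2 and \eqref{eq:ey} give $\sigma_{k+1}(L)\le15\nu<\sigma_j(L)$, so $k\ge j$. Hence \eqref{eq:compete} applies to the $Q$ that projects away from the first $j$ columns of $U^*$. This is their bound, with constants $1.5$ and $4.1$ in place of $3$ and $9$.

\section{Conclusions and Future Works}\label{sec:conc}
The guarantees for thresholding rest on one property of an incoherent matrix: no linear map can concentrate it on a few columns. Using the property in this form removes all perturbation theory from the analysis. One question raised in \cite{CJN} that our argument does not settle is whether these methods can reach error $O(\norm N)$ in operator norm for arbitrary noise. The matching in Lemma~\ref{lem}(c) compares only column lengths, and so it pays the Frobenius norm of the noise.

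\appendix
\section{Gaussian Noise: Proof of Theorem~\ref{thm3}}\label{app:gauss}
We use standard Gaussian tail bounds \cite[Theorem 5.32 and Proposition 5.34]{Ver}. If $G\in\R^{d\times b}$ and $g\in\R^d$ have independent $\mathcal N(0,1)$ entries and $t\ge0$, then each of the events
\[
\norm G\ge\sqrt b+\sqrt d+t,\qquad\norm G\le\sqrt b-\sqrt d-t,\qquad\norm g\ge\sqrt d+t
\]
has probability at most $e^{-t^2/2}$.

\begin{proof}
\textbf{Step 1: the noise is regular.} The bound on $n$ gives $q\ge192(3d+\log\frac1\delta)$, so $q\ge100d$ and $4e^{-q}\le\delta$. Let $j=\lceil q\rceil$, and call $i$ \emph{long} if $\norm{N_i}\ge\sigma(\sqrt d+2d^{1/4}\sqrt{\ell_1})$. We claim that with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $0.9\sigma\sqrt n\le\norm N\le1.1\sigma\sqrt n$;
\item[(ii)] fewer than $q$ indices are long;
\item[(iii)] $\norm{N_Z}<2\sigma\sqrt{j\ell_2}$ for every $Z$ of size $j$.
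\end{enumerate}
Taking $t=\sqrt{2q}$ and using $n\ge1024q$, (i) fails with probability at most $2e^{-q}$. Now fix $Z$ of size $j$. All its elements are long with probability at most $e^{-2j\sqrt d\,\ell_1}\le e^{-j\ell_2}$, because $\ell_2\le2\ell_1+\log d\le2\sqrt d\,\ell_1$. The set also violates (iii) with probability at most $e^{-j\ell_2}$, because $\ell_2\ge9$ implies $\sqrt j+\sqrt d+\sqrt{2j\ell_2}<2\sqrt{j\ell_2}$. There are at most $(en/q)^j\le e^{j(\ell_2-1)}$ such sets. So (ii) or (iii) fails with probability at most $2e^{-q}$, proving the claim. Assume (i)--(iii) from now on.

\medskip\noindent\textbf{Step 2: few columns are discarded.} Expressing the distance to $\mathcal E$ through its support function gives
\begin{equation}\label{eq:dual}
s_i=\max\big\{u^\top X_i-2\beta\norm{u^\top X}\;:\;u\in\operatorname{span}U,\ \norm u\le1\big\}.
\end{equation}
Suppose that a round starts with $|S|\le3\rho n$. Columns in $S$ have $s_i=0$. Lemma~\ref{lem}(a) and (b) with $A=u^\top$ give $|u^\top L_i|\le1.02\beta(\norm{u^\top X}+\norm N)$. By \eqref{eq:dual} and (i), every inlier therefore has
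\[
s_i\le\tfrac54\sigma\mu\sqrt r+\norm{U^\top N_i}.
\]
Thus an inlier with $s_i\ge\zeta_1$ is long. Moreover, fewer than $q$ inliers have $s_i\ge\zeta_2$. Indeed, a set $Z$ of $j$ such inliers would satisfy
\[
8r\sigma^2j\ell_2\le\frob{U^\top N_Z}^2\le(r+1)\norm{N_Z}^2,
\]
contrary to (iii). So whenever the second rule is used, it discards more new outliers than inliers. By induction, $|S|\le2|B|+q\le3\rho n$ throughout. Every round except the last discards a new outlier or a new long index, so there are at most $\alpha n+q+1$ rounds.

\medskip\noindent\textbf{Step 3: the final $X$ is close to rank $r$.} In the last round all $s_i$ are below $\zeta_1$, and fewer than $2q$ exceed $\zeta_2$. Since $1\le r<d$, we have $\ell_1\le8\mu^2r$ and $\ell_2\le17\mu^2\log d$. Hence $\zeta_1\le8\sigma\mu\sqrt{rd}$ and $\zeta_2\le14\sigma\mu\sqrt{r\log d}$. By (i),
\[
\sum_{i\in B}s_i^2\le2q\zeta_1^2+|B|\zeta_2^2\le\frac{128+196\log d}{1024}\,\sigma^2n\le\norm N^2\log d .
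\]
If $\sigma_{r+1}(X)>0$, then $\operatorname{span}U$ has dimension $r+1$ and so contains a unit vector $u$ with $u^\top L=0$. Inliers have $|u^\top X_i|\le|u^\top N_i|$. Outliers have $|u^\top X_i|\le2\beta\norm{u^\top X}+s_i$, by \eqref{eq:dual}. As $2\beta\sqrt{|B|}\le1/16$,
\[
\norm{u^\top X}\le\norm N+\tfrac1{16}\norm{u^\top X}+\sqrt{\log d}\,\norm N .
\]
Since $\sigma_{r+1}(X)\le\norm{u^\top X}$, in all cases $\sigma_{r+1}(X)\le\frac{16}{15}(1+\sqrt{\log d})\norm N$. Finally, Lemma~\ref{lem}(b) and $d\ge2$ give
\[
\norm{\Ph L}\le1.02\big(\sigma_{r+1}(X)+\norm N\big)\le4\sqrt{\log d}\,\norm N.\qedhere
\]
\end{proof}

\section{TORP-R}\label{app:ridge}
Algorithm~\ref{alg2} needs stages and a stopping test because $W$ can amplify the noise. Since Lemma~\ref{lem} holds for every $A$, we may regularize $W$ instead. One threshold then suffices.

\subsection{Algorithm}
\begin{algorithm}[H]
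\caption{Thresholding with a ridge (TORP-R)}\label{alg4}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\FOR{$t=0$ to $T$}
\STATE $X\leftarrow M_{\setminus S}$, $[U,\Sigma,V]\leftarrow\SVD_r(X)$, $\tau\leftarrow\frob{(I-UU^\top)X}$. If $\tau=0$, leave the loop
\STATE $S\leftarrow\HT_\rho(AM)$, where $A=(U\Sigma^2U^\top+\tau^2I)^{-1/2}$
\ENDFOR
\STATE Return as $\Uh$ the $U$ of a round with the smallest $\tau$
\end{algorithmic}
\end{algorithm}
Since $A=U(\Sigma^2+\tau^2I)^{-1/2}U^\top+\tau^{-1}(I-UU^\top)$, a round costs one rank-$r$ SVD and $O(ndr)$ further operations.

\subsection{Analysis}
\begin{theorem}
Let $N$ be arbitrary, $\alpha\le\rho$ and $\epsilon>0$. For any non-negative integer $T\ge\log(2\frob M/\epsilon)$, the output of Algorithm~\ref{alg4} satisfies
\[\frob{\Ph L}\le14\frob N+\epsilon .\]
\end{theorem}
\begin{proof}
Let $Q=I-U^*(U^*)^\top$ and $\phi=\frob{QX}$, so that $\tau\le\phi$ by \eqref{eq:ey}. Consider a round with $\tau>12\nu$. Then $\frob{AN}\le\nu/\tau\le1/12$. From $U\Sigma^2U^\top\preceq XX^\top\preceq A^{-2}$ we get $\norm{AX}\le1$ and $\norm{QA^{-1}}^2\le\phi^2+\tau^2\le2\phi^2$. With $X^+$ and $O$ as in Section~\ref{sec:proofs}, Lemma~\ref{lem}(c) gives
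\[
\frob{QX^+}\le\nu+\norm{QA^{-1}}\frob{AM_O}\le\Big(\tfrac1{12}+\sqrt2\,\big(0.1+\tfrac{1.1}{12}\big)\Big)\phi\le\phi/e .
\]
So either some round has $\tau\le12\nu$, or round $T$ has $\tau\le e^{-T}\frob M\le\epsilon/2$. For the round with the smallest $\tau$, Lemma~\ref{lem}(b) gives $\frob{\Ph L}\le1.02(\tau+\nu)\le14\nu+\epsilon$.
\end{proof}

\end{document}
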